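# How Many Documents Does Efficient Multi-Label Learning Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the latent variable model of multi-label text in which a hidden topic, one of $K$, generates the $n$ words and $m$ labels of a document. With $D$ words and $L$ labels, $O((D+L)K)$ documents suffice for nearly Bayes-optimal prediction if computation is unlimited. We determine how many an efficient algorithm needs when $K$ is fixed and $L\asymp D$ is large. Up to factors logarithmic in $K$, the answer is $(D+L)K^{\alpha}$. Here $\alpha=2$ if each document has one label, $\alpha=2-2/(n+1)$ if it has two or more, and $\alpha=2-2/n$ for learning the word distribution without labels. The upper bound holds for every model, with no rank, separation or minimum-weight condition. The lower bound is proved for low-degree polynomial tests, and extends to all efficient learners under the Kesten–Stigum conjecture. In particular, the third-order word moment has $O(DK)$ parameters, but the efficient sample size for estimating it in $\ell_1$ is $DK^{4/3}$.

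## 1 Introduction

When a corpus has about as many labels as words, one classifier per label is too expensive, and it is natural to use a model with $O((D+L)K)$ parameters. LEML [3] does this with a low-rank linear map. Dasgupta [1] does it with a latent topic, estimated by the tensor method of [2]. The guarantee in [1] concerns the parameters. It assumes full rank and deteriorates with the $K$th eigenvalue of the word co-occurrence matrix. That paper names its requirement of order $K^2$ documents, inherited from the tensor power method, as a limitation.

This leaves the underlying question open. If we only want good predictions, and assume nothing about the topics, how must the size of the corpus grow with $K$? Can an efficient algorithm get by with a number of documents proportional to the number of parameters?

For matrices, which correspond to documents with two items, it can. Huang, Kakade, Kong and Valiant [4] obtained a sample size linear in $D$ and raised the corresponding question for tensors. Jain and Orlitsky [5] reached the nearly optimal $O(DK\epsilon^{-2}\log^2(K/\epsilon))$ for all rank-$K$ matrices. For longer documents, the algorithms of [6, 7] recover the mixture itself and require $2K-1$ words per document. Spectral estimators for general multi-view tensors are studied in [8]. Thresholds quadratic in $K$ are known for particular random models of overlapping communities [9] and Gaussian clusters [10]. We know of no earlier result giving the optimal dependence on $K$ for arbitrary topics and three or more words.

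We show that the matrix case is exceptional. The number of documents needed per vocabulary item is as follows, for $n\ge3$ and up to logarithms of $K$.

| Training documents | Task | Enough with unlimited time | Polynomial time |
|---|---|---|---|
| $n$ words | estimate their joint law | $K$ | $K^{2-2/n}$ |
| $n$ words, one label | rank the labels | $K$ | $K^{2}$ |
| $n$ words, $m\ge2$ labels | rank the labels | $K$ | $K^{2-2/(n+1)}$ |

So a quadratic cost in $K$ is unavoidable with single labels, and its cause is computational. A second label lowers the exponent, and further labels do not. The algorithm obtains this gain from label co-occurrences, which the estimator of [1] does not use.

The algorithm refines a partition of the vocabulary, in the spirit of regularity lemmas [11, 12]. It uses symbol splitting from [13], Grothendieck's inequality as in [14], and a level-set argument as in [15]. The new part is the proof that pairwise moments of suitable sub-corpora determine the whole tensor at exactly these sample sizes, together with the instances that match them.

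## 2 Latent Variable Model

### 2.1 Generative Model

Fix $n\ge3$ and $m\ge0$. A document has a hidden topic $h\in[K]$ with $\Pr[h=k]=\pi_k$. Given $h=k$, its $n$ words are drawn from a distribution $\mu_k$ on $[D]$, and its $m$ labels from a distribution $\gamma_k$ on $[L]$, all independently. The parameters are arbitrary. Repeated words are kept.

The *target positions* are the $n$ words and, if $m\ge1$, the first label. Let $r\in\{n,n+1\}$ be their number and $P$ their joint law. Thus
$$P=\sum_k\pi_k\,\mu_k^{\otimes n}\otimes\gamma_k ,$$
with the last factor omitted when $m=0$. Define
$$\tau=\begin{cases}K^{1/r},&m\ne1,\\ 1,&m=1,\end{cases}\qquad K^{\alpha}=K^2/\tau^2 .$$
This gives the three exponents in the table.

### 2.2 Label Prediction

Let $\varphi(x,l)$ be a score for label $l$ given the words $x$. Write $\operatorname{rank}_\varphi(x,l)\in[0,1]$ for the fraction of labels scored below $l$, with ties counted as one half. The population version of the per-document AUC used in [1] is
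$$\mathrm{AUC}(\varphi)=\mathbb E_{(x,l)\sim P}\operatorname{rank}_\varphi(x,l).$$

It is maximized by $\varphi=P$. Replacing $P$ by an estimate $\hat P$ changes the AUC of every score by at most $\frac12\|\hat P-P\|_1$. Hence ranking by $\hat P$ loses at most $\|\hat P-P\|_1$ against the Bayes-optimal ranking. We therefore prove the upper bound for $\ell_1$ error and, when there are labels, the lower bound for AUC.

## 3 Moment Estimation

Let $K\ge2$, $0<\epsilon<1/2$ and $\eta=\epsilon^3\tau/K$. Let $\Lambda\ge3$ be the least integer with
$$C_0\log^4\Lambda\le\eta\sqrt\Lambda ,\tag{1}$$
where $C_0$ is a large absolute constant. Then $\Lambda=O(K^\alpha\epsilon^{-6}\log^8(K/\epsilon))$. Put
$$M=3(D+L),\quad H=\Lambda^2,\quad \zeta=\Lambda^{-5},\quad \Gamma=36K/\zeta,\quad T=\lceil8\epsilon^{-2}\log 6K\rceil .$$

A *batch* consists of Poisson$(\Lambda M)$ fresh documents. We keep at most two labels of each document.

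After Step 1 below, the word and label alphabets each have $M$ symbols. Norms, inner products and conditional expectations of functions on an alphabet refer to its uniform measure. Given a partition $\mathcal F$ of each alphabet, the *$\mathcal F$-pattern* of a document is the tuple of cells containing its symbols.

For an $M\times M$ matrix $B$, write $B(u,u')=\sum_{v,v'}B(v,v')\langle u(v),u'(v')\rangle$. For $H'\ge1$ define
$$\|B\|_{[H']}=\sup\big\{|B(u,u')|:\ \|u\|_2,\|u'\|_2\le1,\ \ \|u\|_\infty,\|u'\|_\infty\le H'\big\},$$
where $u,u'$ take values in a Hilbert space. This norm is the value of a semidefinite program.

**Algorithm 1.**

1. *Flatten.* Take a batch. If a word occurs $z$ times in the first word position, split it into $1+\lfloor z/(3\Lambda)\rfloor$ copies. From now on, replace each occurrence by an independent uniformly random copy. Do the same for labels. Pad each alphabet to $M$ symbols.

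2. *Refine.* Start with the trivial partition $\mathcal F$, and repeat the following $T$ times.

   **(a) Profiles.** Take a batch. The *profile* of a symbol $v$ at position $i$ is the multiset of $\mathcal F$-patterns of the documents with $v$ at position $i$. If there are more than $12\Lambda$ such documents, the profile is "overflow". Split the cells of $\mathcal F$ according to the profiles at all positions, obtaining $\mathcal F'$.

   **(b) Moments.** Take a batch. Consider every two positions in the same alphabet, with symbols $y,y'$, every set $A$ of $\mathcal F'$-patterns, and both $H'\in\{1,H\}$. Form
   $$\hat B_A(v,v')=\frac{\#\{\text{documents in }A\text{ with }y=v,\ y'=v'\}}{\Lambda M}.$$
   Find $W$ with entries in $[0,\Gamma/M^2]$ that minimizes $\|\hat B_A-W\|_{[H']}$ to within $\zeta$. View $M^2W$ as an integral kernel. Take its normalized left singular functions with singular value above $\zeta$, and round them to multiples of $\zeta/\Gamma$. Split the cells of $\mathcal F'$ according to all these rounded values, obtaining $\mathcal F''$. Set $\mathcal F\leftarrow\mathcal F''$.

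3. *Fit.* Take a batch and form the histogram of the target positions over $\mathcal F$-patterns. Among $K$-topic models that are constant on cells, find one that minimizes the $\ell_1$ distance to the histogram to within $\epsilon$. Merge the copies, send padding to an arbitrary symbol, and output the result.

In Step 2(b) each matrix contributes at most $(\Gamma/\zeta)^2$ singular functions, each bounded by $\Gamma/\zeta$. The number of cells is therefore bounded by a function of $n,K,\epsilon$ alone. Step 3 is a search of bounded size, and the other steps take time polynomial in $M$.

## 4 Bounds on the Number of Documents

Limits are taken as $D+L\to\infty$ with $n,m,K,\epsilon$ fixed.

**Theorem 1.** *There is an algorithm that takes*
$$N\le C_n\,(D+L)\,K^{\alpha}\,\epsilon^{-8}\log^9(K/\epsilon)$$
*documents from any $K$-topic model and outputs a $K$-topic model with $\|\hat P-P\|_1\le\epsilon$. It succeeds with probability $1-o(1)$, uniformly over models. Its running time is $C(n,K,\epsilon)\,(D+L)^{O(1)}$.*

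The constant $C_n$ depends only on $n$. The constant in the running time, and the vocabulary size at which the guarantee begins, are of tower type in $K$, as is usual for regularity arguments.

For comparison, the set of possible laws $P$ has an $\epsilon/4$-net of size $\exp(O((D+L)K\log(n/\epsilon)))$, obtained from nets of the simplices. The minimum distance estimator over this net [20] needs only
$$O\big((D+L)K\epsilon^{-2}\log(n/\epsilon)\big)\tag{2}$$
documents, but takes exponential time.

We next describe the hard instances. Let $L=D$, $K>2^{n+1}$ and $s=n+m$. Identify both alphabets with $[D]$. Give each symbol $v$ independent uniform colours $\mathrm{col}_1(v),\dots,\mathrm{col}_G(v)\in[q]$ and an independent uniform class $\kappa(v)\in[G]$.

If $m\ne1$, take $q=\lfloor(K-1)^{1/r}\rfloor$, $G=q^{r-1}$ and
$$\Phi(x)=\frac12+\frac{q^{s-1}}{2G}\sum_{g=1}^G\mathbf 1\{\mathrm{col}_g(x_1)=\dots=\mathrm{col}_g(x_s)\}.\tag{3}$$
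If $m=1$, take $q=2$, $G=\lfloor (K-1)/2\rfloor$ and
$$\Phi(x,l)=\frac12+2^{n-2}\,\mathbf 1\{\mathrm{col}_{\kappa(l)}(x_1)=\dots=\mathrm{col}_{\kappa(l)}(x_n)\}.\tag{4}$$

In both cases $\Phi$ is proportional to the law of a model with at most $Gq+1\le K$ topics. Also $G^2\ge c_nK^\alpha$ for some $c_n>0$. Put
$$N_*=\frac{DG^2}{8s^2}\ \ge\ c_{n,m}\,DK^\alpha .$$
Under the planted law $\mathbb P$, documents form a Poisson process on $[D]^s$ with intensity $N_*\Phi/D^s$. Under the null law $\mathbb Q$, the intensity is $N_*/D^s$.

Call a learner *accurate* if it achieves the following on every $K$-topic model with probability $1-o(1)$. For $m\ge1$, it outputs a score whose AUC is within $1/50$ of optimal. For $m=0$, it outputs a distribution within $1/50$ of $P$ in $\ell_1$. An *efficient* learner runs in time polynomial in $D$, and its output can be evaluated in such time.

**Theorem 2.**

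*(a) For every degree $\ell=o(D)$, all polynomials $F$ of degree at most $\ell$ in the $D^s$ document counts satisfy $|\mathbb E_{\mathbb P}F|\le C(\mathbb E_{\mathbb Q}F^2)^{1/2}$, with $C$ independent of $D$.*

*(b) An efficient accurate learner using $N_*/2$ documents gives a polynomial-time test between $\mathbb P$ and $\mathbb Q$ whose two error probabilities tend to zero.*

*(c) If $m\neq1$, such a learner also gives polynomial-time weak recovery in the symmetric $s$-uniform hypergraph block model with $q$ communities, at no more than $1/16$ of the Kesten–Stigum threshold.*

In (c) the block model is taken in its Poisson form. Weak recovery means producing $u:[D]\to[0,1]$ whose mean on some community differs from its overall mean, by an amount whose expectation stays bounded away from zero.

The Kesten–Stigum conjecture says that the algorithms in (b) and (c) do not exist. See [17] for hypergraph block models and [18] for general planted constraint problems. Part (a) is unconditional evidence for it in our setting, and its proof follows the method of [16]. Low-degree bounds do not imply hardness for all distributions [19], and we assume the conjecture only for the models above.

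Under that assumption, Theorems 1 and 2 determine $\alpha$, and (2) shows that efficiency costs a factor of order at least $K^{\alpha-1}$.

The exponents can be read off from the instances. A uniform $r$-tuple is monochromatic in a given colouring with probability $q^{1-r}$. So up to $G=q^{r-1}$ colourings can be superposed before the structure disappears from $P$, while each affects pairs of symbols only at strength $1/G$. In (4) the label selects the colouring, so $G$ can be of order $K$, and the word–label moment reveals nothing about that selection.

The proofs are in the appendix.

## 5 Conclusion

We have found the sample exponent of efficient learning in the model of [1], with no assumptions on the topics. For documents of three or more words it lies strictly above the statistical exponent, and it depends on whether the training data have one label or several.

The matching lower bound for general algorithms is conditional. Algorithm 1 establishes the exponent but is not practical, and we have not optimized its dependence on $\epsilon$. Whether the same exponents can be reached in time polynomial in $K$ remains open.

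## Appendix A. Tail Inequalities

In Appendices A–C, the letter $C$ denotes absolute constants that do not depend on $C_0$. "With high probability" (w.h.p.) means with probability $1-o(1)$, uniformly over models. Each statement about a batch is conditional on the earlier batches. We take union bounds over a number of events that does not grow with $M$. Note that (1) gives $\Lambda\ge C_0^2K^{4/3}\epsilon^{-6}$.

We use two standard bounds. Let $X$ be a sum of terms in $[-1,1]$ over a Poisson process with expected number of points $N$, and let $p$ be the probability that a term is nonzero. Then
$$\Pr\big[|X-\mathbb EX|>\sqrt{2Npx}+x\big]\le2e^{-x}.\tag{5}$$
If the terms are nonnegative, then also $\Pr[X\le \mathbb EX/2]\le e^{-\mathbb EX/8}$.

Call a symbol *bad* if its marginal probability after flattening exceeds $6/M$, and *good* otherwise.

**Lemma 1.** *W.h.p., Step 1 creates at most $M$ symbols in each alphabet, and the bad symbols have total probability at most $\zeta$.*

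*Proof.* The number of copies is at most $M/3+(1+o(1))M/3$.

Consider an original symbol with probability $p_v$ and count $z$. Its copies are bad only if $\Lambda Mp_v>\max(6\Lambda,2z)$. This has probability at most $e^{-\Lambda Mp_v/8}\mathbf 1\{Mp_v>6\}$, independently over $v$. The bad mass therefore has mean at most $e^{-3\Lambda/4}\le\zeta/2$, and variance at most $\sum_vp_v^2e^{-\Lambda Mp_v/8}\le8/(\Lambda M)$. ∎

From now on we work with the flattened model, since merging copies cannot increase $\ell_1$ error. Discard topics of weight zero.

Let $f_{ik}$ be the density of position $i$ given topic $k$. Let $f^\circ_{ik}$ be the same function set to zero on bad symbols, so that $\sum_k\pi_kf^\circ_{ik}\le6$. Call $k$ *heavy* if $\pi_k\ge\epsilon/K$. The other topics have total weight at most $\epsilon$.

Fix a round, with partitions $\mathcal F,\mathcal F',\mathcal F''$, and define the *residuals*
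$$e_{ik}=f^\circ_{ik}-\mathbb E[f^\circ_{ik}\mid\mathcal F''].$$
We have $\|e_{ik}\|_1\le2$, and $\|e_{ik}\|_\infty\le6K/\epsilon$ for heavy $k$. For word positions we write simply $e_k$.

For a set $S$ of target positions, the *context* $c$ of a document is the tuple of $\mathcal F$-cells at the target positions outside $S$. Put
$$\psi_k(c)=\frac{\Pr[c\mid h=k]}{\Pr[c]},\qquad \tilde\psi_k=\psi_k\,\mathbf 1\{\psi_k\le\tau^2,\ k\text{ heavy}\}.$$
Then $\mathbb E_c\psi_k=1$, $\sum_k\pi_k\psi_k=1$ and $\mathbb E_c\tilde\psi_k^2\le\tau^2$.

Let $O_i$ be the set of symbols that overflow at position $i$. A good symbol overflows with probability at most $e^{-2\Lambda}$, independently of the others, and has mass at most $6/M$. By Chebyshev's inequality and Lemma 1, the symbols that are bad or in $O_i$ have total probability at most $2\zeta$ w.h.p.

**Lemma 2.** *For $S=\{i\}$, w.h.p. $\ \mathbb E_c\big\|\sum_k\pi_k\psi_k(c)e_{ik}\big\|_1\le C\epsilon$.*

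*Proof.* Let $F_c=\sum_k\pi_k\psi_k(c)f_{ik}$ be the density of the symbol $x_i$ given $c$. At a cost of $2\zeta$, it suffices to bound $\mathbb E_c\|F_c-\mathbb E[F_c\mid\mathcal F'']\|_1$.

Let $J$ be the number of contexts, and let $\mathcal C$ be the set of those with probability at least $\epsilon/J$. The other contexts contribute at most $2\epsilon$. The set $O_i$ is a union of cells and contributes at most $4\zeta$.

Let $\phi(c)$ be the vector formed by an orthonormal basis, under the law of $c$, of the span of the functions $\psi_k\mathbf 1_{\mathcal C}$. It has at most $K$ coordinates, and $|\phi|^2\le J/\epsilon$. On $\mathcal C$ we have
$$F_c(v)=\langle\phi(c),g(v)\rangle,\qquad g(v)=M\,\mathbb E[\phi(c)\mathbf 1\{x_i=v\}].$$
Let $\hat g(v)$ be $\Lambda^{-1}$ times the sum of $\phi(c)$ over the documents of Step 2(a) with $x_i=v$. This estimate is unbiased, and $\mathbb E\|\hat g-g\|_2^2\le K/\Lambda$.

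Outside $O_i$, the value $\hat g(v)$ is determined by the profile of $v$, so it is constant on cells of $\mathcal F''$. By Cauchy–Schwarz and orthonormality, the remaining contribution is at most
$$\big\|\mathbf 1_{O_i^c}(g-\mathbb E[g\mid\mathcal F''])\big\|_2\le\big\|\mathbf 1_{O_i^c}(g-\hat g)\big\|_2 .$$

The square of the right side is an average of $M$ independent terms. Their second moments are bounded independently of $M$. Indeed, $\hat g$ is bounded outside $O_i$, and $|g(v)|$ grows at most linearly in the expected count of $v$, while $\Pr[v\notin O_i]$ decays exponentially in that count. So the square is at most $K/\Lambda+o(1)\le\epsilon^2$ w.h.p. ∎

The next lemma constructs weights that equalize the noise across words.

**Lemma 3.** *Let $m\ne1$, and let $i\in S$ be a word position. Put $\beta_k=\tilde\psi_k^2/\tau^4$. W.h.p. there are functions $d_c(v)\in(0,1]$, constant in $v$ on cells of $\mathcal F'$, and a set $Z$ of words, both determined before Step 2(b), such that:*

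- *$Z$ contains the bad words and has probability at most $4\zeta$;*
- *$\mathbb E_c\|1/d_c\|_1\le25$;*
- *$M\,\mathbb E[\beta_k(c)\,d_c(v)^2\,\mathbf 1\{x_i=v\}]\le2\tau^{-2}$ for all $k$ and all $v\notin Z$.*

*Proof.* We have $0\le\beta_k\le1$ and $\mathbb E_c\beta_k\le\tau^{-2}$. Define a measure on contexts by $\nu_v(\cdot)=M\Pr[c\in\cdot\,,x_i=v]$. Let $\hat\nu_v$ be its empirical version from Step 2(a), namely the counts divided by $\Lambda$.

For $v\notin O_i$, start with the function $\rho=0$. While some $k$ satisfies $\hat\nu_v[\beta_k/(1+\rho)^2]>\tau^{-2}$, add $\beta_k$ to $\rho$, taking the least such $k$. The quantity $\hat\nu_v[1/(1+\rho)]$ starts at no more than $12$. Each step lowers it by
$$\hat\nu_v\Big[\frac{\beta_k}{(1+\rho)(1+\rho+\beta_k)}\Big]>\frac{1}{2\tau^{2}} .$$
So there are at most $24\tau^2$ steps, and the final function $\rho_v$ has $\mathbb E_c\rho_v\le24$.

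Put $\rho_v=0$ on $O_i$, and set $d_c(v)=1/(1+\rho_v(c))$. This depends on $v$ only through its profile, and it satisfies the second claim.

There are at most $(K+1)^{24\tau^2+1}$ possible pairs $(\rho,k)$. For a fixed pair with $\nu_v[\beta_k/(1+\rho)^2]>2\tau^{-2}$, the empirical value is at most $\tau^{-2}$ with probability at most $e^{-\Lambda/(4\tau^2)}$. Since $K\ge\tau^3$, inequality (1) gives $\Lambda/\tau^2\ge C_0^2\tau^2\log^8\Lambda$. Hence the probability that this happens for some pair is at most $\zeta$, independently over $v$.

Let $Z$ consist of the bad words, $O_i$, and the words for which it happens. Chebyshev's inequality over the good words shows that $Z$ has probability at most $4\zeta$ w.h.p. ∎

## Appendix B. Matrix Norms

Fix two positions in the same alphabet, with symbols $y,y'$. For a set $A$ of $\mathcal F'$-patterns, let
$$B_A(v,v')=\Pr[A,\ y=v,\ y'=v']\ \mathbf 1\{v,v'\text{ good}\}.$$

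**Lemma 4.** *Let $Z$ be a set fixed before Step 2(b) that contains the bad symbols and has probability at most $4\zeta$. W.h.p., the following hold for every $A$ and every real function $u$ with $\mathbb E[u\mid\mathcal F'']=0$.*

*(i) $\ |B_A(u,u)|\le C\big(\sqrt{\Pr[A]/\Lambda}+1/\Lambda\big)\|u\|_\infty^2$.*

*(ii) Suppose $\sigma^2\ge1/\Lambda$, and $\Pr[A,y=v]$ and $\Pr[A,y'=v]$ are at most $\sigma^2/M$ for all $v\notin Z$. Then*
$$|B_A(u,u)|\le C\sigma\Lambda^{-1/2}\log^3\!\Lambda\ \max\big(\|u\|_2,\|u\|_\infty/H\big)^2 .$$

*Proof.* We first reduce to bounding the sampling noise.

Deleting the topics with $\pi_k<\zeta/K$ from $B_A$ removes mass at most $\zeta$ and leaves entries at most $\Gamma/M^2$. The resulting matrix is feasible in Step 2(b). Since $H^2\zeta=1/\Lambda$, it follows that
$$\|B_A-W\|_{[H']}\le2\|\hat B_A-B_A\|_{[H']}+C/\Lambda .$$

The kernel $M^2W$ has Hilbert–Schmidt norm at most $\Gamma$. Each retained left singular function has inner product at most $(\zeta/\Gamma)\|u\|_2$ with $u$, because its rounded version is constant on cells. Splitting the singular value expansion at $\zeta$ gives $|W(u,u)|\le2\zeta\|u\|_2^2$.

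Documents with $y$ or $y'$ in $Z$ have true mass $O(\zeta)$, and w.h.p. empirical mass $O(\zeta)$. Deleting them from both matrices costs $O(H^2\zeta)=O(1/\Lambda)$. Write $\hat B,B$ for the matrices after this deletion, and put $\Delta=\hat B-B$. It remains to bound $\|\Delta\|_{[1]}$ and $\|\Delta\|_{[H]}$.

*Part (i).* Apply (5) with $x=2M$ to all $4^M$ pairs of sign vectors. Grothendieck's inequality then gives $\|\Delta\|_{[1]}\le C(\sqrt{\Pr[A]/\Lambda}+1/\Lambda)$.

*Part (ii).* We may take the least admissible $\sigma$. Fix $p,p'\in[H^{-2},1]$. We claim that w.h.p. all sets with $|V|\le pM$ and $|V'|\le p'M$ satisfy
$$|\Delta(\mathbf 1_V,\mathbf 1_{V'})|\le C\sigma\sqrt{pp'/\Lambda}\,\log\Lambda .\tag{6}$$

By symmetry assume $p\ge p'$. There are at most $\exp(CMp\log\Lambda)$ choices of $V$ and at most $\exp(CMp'\log\Lambda)$ choices of $V'$. Also $B(\mathbf 1,\mathbf 1_{V'})\le\sigma^2p'$.

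If $p\le\sigma^2\Lambda p'$, then (5) and a union bound over $(V,V')$ give
$$|\Delta(\mathbf 1_V,\mathbf 1_{V'})|\le C\sigma\sqrt{pp'\log\Lambda/\Lambda}+Cp\log\Lambda/\Lambda .$$
This implies (6), since $p/\Lambda\le\sigma\sqrt{pp'/\Lambda}$.

If $p>\sigma^2\Lambda p'$, a union bound over $V'$ alone gives
$$|\Delta(\mathbf 1_V,\mathbf 1_{V'})|\le(\hat B+B)(\mathbf 1,\mathbf 1_{V'})\le C\sigma^2p'+Cp'\log\Lambda/\Lambda\le C\sigma^2p'\log\Lambda .$$
This also implies (6), since now $\sigma^2p'\le\sigma\sqrt{pp'/\Lambda}$.

Now let $u,u'$ be admissible in the definition of $\|\cdot\|_{[H]}$. Divide the alphabet into the level sets $\{|u|\le1\}$ and $\{2^{a-1}<|u|\le2^a\}$ for $1\le a\le\lceil\log_2H\rceil$. Level $a$ has density at most $\min(1,4^{1-a})$. Do the same for $u'$.

By Grothendieck's inequality and (6), each pair of levels contributes at most $C\sigma\Lambda^{-1/2}\log\Lambda$ to $|\Delta(u,u')|$. There are $O(\log^2\Lambda)$ pairs. Finally, the additive terms $O(1/\Lambda)$ are absorbed because $\sigma^2\ge1/\Lambda$. ∎

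If $\mathbb E[u\mid\mathcal F'']=0$, then $\langle f^\circ_{ik},u\rangle=\langle e_{ik},u\rangle$. So when $A$ does not involve the two chosen positions, and $i$ is one of them,
$$B_A(u,u)=\sum_k\pi_k\Pr[A\mid h=k]\,\langle e_{ik},u\rangle^2 .\tag{7}$$
Every term is nonnegative, which lets us drop topics freely.

**Lemma 5.** *Let $i$ be a word position, or a label position when $m\ge2$. W.h.p.,*
$$\Big\|\sum_{k\ \mathrm{heavy}}\pi_k\,e_{ik}\otimes e_{ik}\Big\|_{\mathrm{op}}\le\eta,\qquad\text{and hence}\qquad \|e_{ik}\|_2^2\le b:=\epsilon^2\tau\ \text{ for heavy }k .$$

*Proof.* Suppose $u$ is a unit eigenfunction with eigenvalue $\lambda>\eta$. It is a combination of residuals, so $\mathbb E[u\mid\mathcal F'']=0$. Cauchy–Schwarz in the eigenvalue equation gives $\|u\|_\infty\le6K/(\epsilon\sqrt\eta)\le H$.

Apply Lemma 4(ii) with $A$ the set of all patterns, $Z$ the bad symbols and $\sigma^2=6$. By (7) and (1), $\lambda\le B_A(u,u)\le\eta$, a contradiction. The second statement follows from $\pi_k\|e_{ik}\|_2^2\le\eta$. ∎

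## Appendix C. Completing the Proof of Theorem 1

We show that Algorithm 1 has error $O_n(\epsilon)$. The theorem then follows by rescaling $\epsilon$, since the algorithm uses $2T+2$ batches. Assume that the conclusions of Lemmas 1–5 hold in every round.

### C.1 A stable round

Write $\bar f=\mathbb E[f^\circ_{ik}\mid\mathcal F]$. Consider the sum, over the two alphabets, of $\sum_k\pi_k\int\bar f\log\bar f$. Since $\bar f\le6/\pi_k$, this potential lies in $[-2,\,2\log6K]$.

A refinement increases it by a weighted sum of Kullback–Leibler divergences. In some round the increase is at most $\epsilon^2/2$. In that round, Pinsker's inequality and Cauchy–Schwarz give, for every $i$,
$$\sum_k\pi_k\big\|\mathbb E[f^\circ_{ik}\mid\mathcal F'']-\mathbb E[f^\circ_{ik}\mid\mathcal F]\big\|_1\le\epsilon .$$

Fix this round. Let $a_{ik}=\mathbb E[f_{ik}\mid\mathcal F]$, and let $P^*$ be the $K$-topic law with density $\sum_k\pi_k\bigotimes_ia_{ik}$. Then
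$$\sum_k\pi_k\|f_{ik}-a_{ik}-e_{ik}\|_1\le\epsilon+2\zeta .$$
Replace each $f_{ik}$ by $a_{ik}+e_{ik}$ in $P$ and expand the product. This gives
$$\|P-P^*\|_1\le O_n(\epsilon)+\sum_{S\ne\emptyset}\mathcal E_S,\qquad \mathcal E_S=\mathbb E_c\Big\|\sum_k\pi_k\psi_k(c)\bigotimes_{i\in S}e_{ik}\Big\|_1 .\tag{8}$$

We prove that each $\mathcal E_S$ is $O_n(\epsilon)$. Lemma 2 covers $|S|=1$, so let $|S|\ge2$.

If $m=1$, then $S$ contains a word position and $b=\epsilon^2$. Lemma 5 gives $\|e_k\|_1\le\epsilon$ for all heavy $k$, and the bound follows. From now on $m\ne1$, so $\tau^r=K$.

### C.2 Contexts that strongly indicate a topic

There is a position $i\in S$ and a second position in the same alphabet that is not part of the context. If $S$ contains two words, take those. Otherwise $S$ consists of one word and the first label, and we take the two labels.

Let $A_k=\{\psi_k>\tau^2\}$, so that $\Pr[A_k]\le\tau^{-2}$. Put
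$$u=\operatorname{sign}e_{ik}-\mathbb E[\operatorname{sign}e_{ik}\mid\mathcal F''].$$
Then $\|u\|_\infty\le2$ and $\langle e_{ik},u\rangle=\|e_{ik}\|_1$. By (7), Lemma 4(i) and (1), using $\eta\tau\le1$,
$$\pi_k\Pr[A_k\mid h=k]\,\|e_{ik}\|_1^2\le C\big(\tau^{-1}\Lambda^{-1/2}+\Lambda^{-1}\big)\le\eta/\tau=\epsilon^3/K .$$
Summing over $k$ and applying Cauchy–Schwarz gives
$$\sum_k\pi_k\Pr[A_k\mid h=k]\,\|e_{ik}\|_1\le\epsilon^{3/2}.$$

The topics that are not heavy have total weight at most $\epsilon$. We may therefore replace $\psi_k$ by $\tilde\psi_k$ in (8) at a cost of $O_n(\epsilon)$. It remains to bound $\mathbb E_c\|R_c\|_1$, where
$$R_c=\sum_k\pi_k\tilde\psi_k(c)\bigotimes_{i\in S}e_{ik}.$$

### C.3 The case $|S|\ne r-1$

For positive semidefinite matrices, the entrywise product satisfies $\|X\circ Y\|_{\rm op}\le\|X\|_{\rm op}\max_kY_{kk}$. By Lemma 5, the Gram matrix of the functions $\sqrt{\pi_k}\bigotimes_{i\in S}e_{ik}$, over heavy $k$, thus has norm at most $\eta b^{|S|-1}$. Hence
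$$\mathbb E_c\|R_c\|_2^2\le\eta\, b^{|S|-1}\sum_k\pi_k\,\mathbb E_c\tilde\psi_k^2 .$$

If $|S|=r$, the context is empty and the last sum is at most $1$. If $|S|\le r-2$, the sum is at most $\tau^2$. Since $b\le\tau$, in both cases the right side is at most $\eta\tau^{r-1}=\epsilon^3$. So $\mathbb E_c\|R_c\|_1\le\epsilon$.

### C.4 The case $|S|=r-1$

The previous argument now loses a factor $\tau$, which we recover by reweighting. Since $n\ge3$, the set $S$ contains two word positions, with symbols $y,y'$. Take $d_c$ and $Z$ from Lemma 3. For a heavy topic $k$, give each document the weight
$$\omega=\tau^{-2}\,\tilde\psi_k(c)\,d_c(y)\,d_c(y')\in[0,1].$$

For $0<t<1$, the event $\{\omega>t\}$ is a set of $\mathcal F'$-patterns. We have $\omega^2\le\beta_k(c)d_c(y)^2$, and likewise for $y'$. By Markov's inequality, Lemma 3 and the exchangeability of $y,y'$, this event satisfies the hypothesis of Lemma 4(ii) with
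$$\sigma_t^2=\min\{6,\ 2/(\tau t)^2\}\ge 1/\Lambda,\qquad\int_0^1\sigma_t\,dt\le C\tau^{-1}\log\Lambda .$$

Apply that lemma with $u=e_k$. Here $\|e_k\|_2^2\le b$ and $\|e_k\|_\infty^2/H^2\le\eta\le b$. Integrating over $t$ and using (1) gives
$$\mathbb E\big[\omega\,e_k(y)\,e_k(y')\,\mathbf 1\{y,y'\text{ good}\}\big]\le\eta b/\tau .$$

Since $d_c$ is constant on cells, $\mathbb E[d_ce_k\mid\mathcal F'']=0$. Conditioning on the topic and the context, the left side therefore equals
$$\tau^{-2}\sum_{k'}\pi_{k'}\,\mathbb E_c\big[\tilde\psi_k\psi_{k'}\langle e_{k'},d_ce_k\rangle^2\big].$$
All terms are nonnegative, so
$$\sum_{k'}\pi_{k'}\,\mathbb E_c\big[\tilde\psi_k\tilde\psi_{k'}\langle e_{k'},d_ce_k\rangle^2\big]\le\eta b\tau .\tag{9}$$

Expand $R_c^2$ as a double sum over $k,k'$. Each of the other $r-3$ positions of $S$ contributes an inner product of absolute value at most $b$. Averaging (9) over $k$ with weights $\pi_k$ yields
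$$\mathbb E_c\int R_c^2\;d_c(y)\,d_c(y')\le\eta\tau b^{r-2}=\epsilon^{2r-1}\le\epsilon^5 .$$

By Cauchy–Schwarz,
$$\|R_c\|_1\le\|1/d_c\|_1\Big(\int R_c^2\,d_c(y)\,d_c(y')\Big)^{1/2}.$$
By Lemma 3, the contexts with $\|1/d_c\|_1>25/\epsilon$ have probability at most $\epsilon$, and on them we use $\|R_c\|_1\le2^r$. Therefore $\mathbb E_c\|R_c\|_1\le2^r\epsilon+25\epsilon^{3/2}$.

### C.5 The output

We have shown that $\|P-P^*\|_1=O_n(\epsilon)$. The model $P^*$ is constant on the cells of the final partition, so it is a candidate in Step 3.

The population histogram is a conditional expectation of $P$, so it is within $\|P-P^*\|_1$ of $P^*$. The number of patterns is bounded, so the empirical histogram differs from it by $o(1)$ w.h.p. The triangle inequality gives
$$\|\hat P-P\|_1\le3\|P-P^*\|_1+\epsilon+o(1)=O_n(\epsilon).\qquad∎$$

## Appendix D. Proof of Theorem 2

Here constants may depend on $n,m,K$. The *type* of a symbol is its tuple of colours together with its class. Let $\nu$ be the uniform law on types. We regard $\Phi$ as a function of the types at the $s$ positions, and write $U$ for the uniform law on tuples of symbols.

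### D.1 Low-degree polynomials

Under $\nu^{\otimes s}$, the mean of $\Phi-1$ and all its one-position marginals vanish.

For (3), each two-position marginal of $\Phi-1$ is the kernel
$$\frac1{2G}\sum_g\big(q\,\mathbf 1\{\mathrm{col}_g=\mathrm{col}_g'\}-1\big).$$
The summands are mutually orthogonal projections on $L^2(\nu)$. For (4), the word–word marginals have the same form and the word–label marginals vanish. So in both cases every two-position marginal has operator norm at most $1/(2G)$.

The normalized Charlier polynomial of degree $j$ for Poisson$(\lambda)$ has mean $(\lambda'-\lambda)^j/\sqrt{j!\,\lambda^j}$ under Poisson$(\lambda')$. Expanding in products of these polynomials gives
$$\sup_{\deg F\le\ell}\frac{(\mathbb E_{\mathbb P}F)^2}{\mathbb E_{\mathbb Q}F^2}=\mathbb E\sum_{j\le\ell}\frac{(N_*\Xi)^j}{j!},\qquad \Xi=\mathbb E_{x\sim U}\big[(\Phi(x)-1)(\Phi'(x)-1)\big],\tag{10}$$
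where $\Phi,\Phi'$ use independent assignments of types.

Let $1+Y$ be the density, relative to $\nu\otimes\nu$, of the empirical law of the $D$ pairs of types. Then $\Xi$ is the integral of $(\Phi-1)\otimes(\Phi-1)$ against $(1+Y)^{\otimes s}$.

Expand this in powers of $Y$. The terms of order zero and one vanish. Each of the $\binom s2$ quadratic terms is at most $\|Y\|_2^2/(4G^2)$ in absolute value. Hence, for a small constant $\delta>0$,
$$\|Y\|_2\le\delta\quad\Longrightarrow\quad N_*|\Xi|\le\frac{N_*s^2}{4G^2}\|Y\|_2^2=\frac D{32}\|Y\|_2^2 .$$

For a unit vector $\xi\in L^2(\nu\otimes\nu)$, the variable $\langle Y,\xi\rangle$ is an average of $D$ independent bounded centred variables of variance at most one. Apply Bernstein's inequality on a $1/2$-net of the unit sphere. After decreasing $\delta$ if necessary, this gives
$$\Pr[\|Y\|_2>t]\le Ce^{-Dt^2/16}\qquad(0\le t\le\delta).$$
So the event $\|Y\|_2\le\delta$ contributes $O(1)$ to (10).

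The complementary event has probability at most $Ce^{-D\delta^2/16}$. On it, $N_*|\Xi|\le CD$, so the truncated series is at most $(eCD/\ell)^\ell=e^{o(D)}$. This proves (a).

### D.2 From a learner to a test

Given the types, the planted documents are independent draws from a $K$-topic model. W.h.p. this model gives weight $1/2+o(1)$ to the uniform background topic, and the empirical law of the types is within $o(1)$ of $\nu$. The probabilities below are computed under $\nu$ and hold up to $o(1)$.

We first extract from the learner an efficiently computable function $\chi$ of the target positions, with values in $[0,1]$, such that w.h.p.
$$\mathbb E_P\chi-\mathbb E_U\chi\ge1/50 .\tag{11}$$

*Case $m=0$.* The tuples that are monochromatic in no colouring have $U$-measure $(1-1/G)^G\ge1/4$, and half as much $P$-measure. So $\|P-U\|_1\ge1/4-o(1)$. The function $\chi=\mathbf 1\{\hat P>U\}$ then has advantage at least $1/8-1/50-o(1)$.

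*Case $m\ge2$.* Consider the binary score indicating that $(x,l)$ is monochromatic in some colouring. In a non-background document the true label has score $1$. A uniform label has score $0$ with probability
$$(1-1/q)(1-1/G)^{G-1}\ge1/(2e).$$

*Case $m=1$.* Use the indicator in (4) as the score. The corresponding probability is
$$(1-1/G)(1-2^{1-n})\ge1/(2e).$$

In the last two cases, background documents have AUC exactly $1/2$. So the optimal AUC is at least $1/2+1/(8e)-o(1)$. Let $\chi$ be the rank function of the learned score. Then $\mathbb E_U\chi=1/2$, and (11) holds because $1/(8e)>2/50$.

The test trains on $N_*/2$ documents. It compares the mean of $\chi$ on the remaining documents with its mean on $D$ uniform tuples, using the threshold $1/100$. The difference is $o(1)$ w.h.p. under $\mathbb Q$, and at least $1/50-o(1)$ w.h.p. under $\mathbb P$. This proves (b).

### D.3 From a learner to weak recovery

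Let $m\ne1$. Consider the block model with hidden communities $\mathrm{col}_1$ whose hyperedges have intensity
$$\frac{N_*}{D^s}\Big(\frac12+\frac{q^{s-1}}{2G}\,\mathbf 1\{\mathrm{col}_1(x_1)=\dots=\mathrm{col}_1(x_s)\}\Big).$$
Its average degree is $\bar d=sN_*(1+1/G)/(2D)$, and its second eigenvalue is $\lambda=1/(G+1)$. The Kesten–Stigum threshold is $(s-1)\bar d\lambda^2=1$, and here $(s-1)\bar d\lambda^2\le1/16$.

Given such a hypergraph, sample $\mathrm{col}_2,\dots,\mathrm{col}_G$ ourselves and add the documents for their terms in (3). After shuffling, the corpus has law $\mathbb P$. Run the learner to obtain $\chi$.

Let $P_g$ be the law of the target positions of a document generated from colouring $g$. W.h.p., $P$ is within $o(1)$ of $\frac12U+\frac1{2G}\sum_gP_g$. The learner sees only the corpus, and the joint law of the corpus and $\mathrm{col}_g$ is the same for every $g$. So (11) gives
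$$\mathbb E\big[\mathbb E_{P_1}\chi-\mathbb E_U\chi\big]\ge1/25-o(1).$$

The law $P_1$ is a mixture of the products $U_j^{\otimes r}$, where $U_j$ is uniform on community $j$. Write $U_0$ for the uniform law on $[D]$. W.h.p. $U_j\le2qU_0$ for all $j$.

Choose a uniformly random target position and fill the other positions with uniform symbols. Output the function $u(v)$ obtained by evaluating $\chi$ with $v$ in the chosen position. Telescoping $U_j^{\otimes r}-U_0^{\otimes r}$ one position at a time gives
$$\mathbb E\max_{j\in[q]}\big|\mathbb E_{U_j}u-\mathbb E_{U_0}u\big|\ \ge\ \frac{1}{25\,r\,(2q)^{r-1}}-o(1).$$
This is weak recovery, which proves (c). ∎
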